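\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand*{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Nonparametric Instrumental Variable Estimation\\ with Many Regressors: Monotonicity and the\\ Curse of Dimensionality in Normal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

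\begin{abstract}
We study the nonparametric instrumental variable model with $d$ endogenous regressors, where $d$ may far exceed the sample size $n$. Regressors and instruments are jointly normal with an unknown correlation matrix, the regression function is bounded and increasing, and one instrument has correlation at least a fixed $\kappa>0$ with every regressor. We show that these two monotonicity conditions remove the curse of dimensionality. Under a moment bound and a relevance condition on the linear first stage, any fixed $L^2$ accuracy is attained, uniformly over all such regression functions, with a sample size polynomial in $\log d$. The regression function need not be sparse, additive, or smooth. Completeness is not assumed, and in some designs a number of instruments polynomial in $\log d$ suffices. When relevance holds exactly, with fixed constants and at most $d+1$ instruments, the minimax mean squared error is $\min\{1,(\log\log d/\log n)^{1/2}\}$ up to a factor of order $\log\log n$, and it tends to zero if and only if $\log\log d=o(\log n)$. In contrast, independent regressor--instrument pairs, which have no such common instrument, require a sample size exponential in $d$. The main tool is a new theorem on sparse polynomial approximation under an arbitrary correlation matrix.
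\end{abstract}

\newpage
\section{Introduction}

The theory of linear instrumental variable (IV) models now accommodates more endogenous regressors than observations. The theory of the nonparametric instrumental variable (NPIV) model rarely goes beyond a handful. There are good reasons for this. Identification rests on completeness, which in normal designs requires at least as many instruments as regressors. The inverse problem is ill-posed. And the usual nonparametric classes grow so quickly with the dimension that they cannot be estimated even when the regressors are exogenous.

This paper shows that monotonicity changes the picture. The model is
\begin{equation}\label{eq:model}
Y=g(X)+\varepsilon,\qquad \Ep[\varepsilon|W]=0,
\end{equation}
with regressors $X\in\R^d$, instruments $W\in\R^m$, and a random sample of size $n$. For $d=m=1$, \citet{CW}, henceforth CW, proposed two restrictions: $g$ is increasing, and a higher value of the instrument shifts the distribution of the regressor upward. They proved that these restrictions neutralize ill-posedness in a shrinking neighborhood of the constant functions. We find that, when $d$ is large, the same two restrictions have a second effect, which is not local. They make the \emph{whole} class of bounded increasing functions almost as easy to estimate as it is when $d=1$.

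Our setting is the multivariate version of CW's leading example. The vector $(X,W)$ is normal with an unknown correlation matrix, $g$ is increasing with values in $[0,1]$, and $Y$ has a bounded fourth moment. The monotone IV condition says that some combination of the instruments has correlation at least $\kappa>0$ with every regressor. We also impose a relevance condition on the covariances between $X$ and $W$, which allows an approximation error $\eta$. Holding $\kappa$ and the other constants fixed, we obtain three results.

First, any given accuracy is reached with a sample size polynomial in $\log d$, provided that $\eta$ is below a negative power of $\log d$ and $m$ is at most polynomial in $d$. When $\eta=0$ and $m\le d+1$, the minimax mean squared error is
\begin{equation}\label{eq:intro}
\min\Big\{1,\Big(\frac{\log\log d}{\log n}\Big)^{1/2}\Big\}
\end{equation}
up to a factor of order $\log\log n$, and uniformly consistent estimation is possible exactly when $\log\log d=o(\log n)$. With a single regressor, the error is already at least of order $(\log n)^{-1/2}$. Passing from one regressor to $n^{100}$ regressors therefore costs at most a factor of order $\log\log n$.

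Second, the order condition $m\ge d$ can be dropped. There are designs with a number of instruments polynomial in $\log d$ in which the identified set has any prescribed small diameter, for every bounded increasing $g$, and our estimator attains the corresponding accuracy. In these designs completeness fails even for linear functions.

Third, neither monotonicity condition can be removed. With independent regressor--instrument pairs, $\kappa$ is of order $d^{-1/2}$, and the minimax error over increasing functions is at least of order $\min\{1,(d/\log n)^{1/2}\}$. The required sample size is then exponential in $d$. It is also exponential if we keep the monotone instrument and replace monotonicity of $g$ by bounds on all its partial derivatives.

The starting point is simple. When one instrument raises all regressors and all regressors raise the outcome, the $d$ effects cannot cancel. Their sum is therefore controlled by a single reduced form coefficient, which is bounded because $g$ is bounded. In a linear model this is an $\ell_1$ bound on the coefficients. In a nonparametric model it is a bound on first derivatives only, and $g$ may have interactions of every order among arbitrarily correlated regressors. Our main technical result propagates the bound to interactions of every order, at a cost that depends on $d$ only through $\log d$.

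The monotonicity conditions have a natural reading. In a production problem, output increases in each of many inputs, and a common cost shifter, such as cheaper credit, raises the use of all of them. In a demand problem, the probability of buying from a product category decreases in each of many prices, and transport costs raise all of the prices. In neither case does theory suggest that most regressors are irrelevant or that their effects are additive.

We should be clear about the limits of the results. Ill-posedness remains, so the rates are logarithmic in $n$, and the exponents in our polynomial bounds grow as the accuracy improves. The rates also use normality. Corollary \ref{cor:nonlinear} shows that the underlying reduction in complexity extends to a class of nonlinear first stages with multidimensional heterogeneity.

The closest work concerns exogenous regressors that are independent of each other. \citet{Friedgut} showed that a Boolean function with bounded total influence is close to a function of few coordinates; see \citet{KMS} and \citet{Austin} for continuous analogues of influences and of this theorem. \citet{Biau} obtains mean squared error $O(I/\sqrt{\log n})$ for monotone regression on the uniform discrete cube when the total influence is assumed to be at most $I$. Without such a bound, the known sample sizes are exponential in $\sqrt d$, up to logarithms \citep{BT}. In our setting the influence bound is a consequence of the monotone instrument, the regressors are endogenous, and their dependence is arbitrary and unknown. In particular, there is no given orthonormal basis in which to look for a sparse expansion.

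\paragraph{Other related literature.}
For fixed $d$, see \citet{NP}, \citet{HH}, \citet{BCK}, and \citet{CR} on identification and optimal rates, \citet{CCK} on adaptation, and \citet{Scaillet} and \citet{BC} on shape restrictions. \citet{GT} and \citet{BHN} treat sparse linear models with many endogenous regressors. \citet{SH} show that sign constraints can act as an $\ell_1$ penalty in linear regression. Multivariate isotonic regression is studied by \citet{HWCS} and, under assumed sparsity, by \citet{GG}.

Our proofs borrow several ideas. The bound on Hermite tails follows \citet{Ledoux} and \citet{KOS}. The induction that halves the degree is modeled on proofs of the Bohnenblust--Hille inequality \citep{Blei,DPS}, which \citet{EI} brought to learning theory; \citet{KKLMS} use a related induction on the discrete cube. These arguments work with orthonormal coordinates. We replace their coefficient norms by fractional powers of positive matrices, which is what allows arbitrary correlation. One of our lower bounds uses the random monotone function of \citet{Talagrand}, whose noise sensitivity was established by \citet{MO}.

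\paragraph{Notation.}
Let $[d]=\{1,\dots,d\}$ and $\ell=\log(d+m+1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual vector norms. For a function $h$ on $\R^d$, let $\|h\|_2^2=\Ep[h(X)^2]$, $(Th)(W)=\Ep[h(X)|W]$, and $\|Th\|_2^2=\Ep[(Th)(W)^2]$. For $\alpha\in[d]^k$, let $x^\alpha=x_{\alpha_1}\cdots x_{\alpha_k}$ and $|\alpha|=k$, with $x^\alpha=1$ when $k=0$. Sample averages are denoted by $\Ep_n$. Increasing means non-decreasing in each coordinate. The letters $c$ and $C$ denote positive constants that may change from line to line and are universal unless stated otherwise.

\paragraph{Outline.}
Section \ref{sec:approx} contains the approximation theorem. Section \ref{sec:risk} constructs the estimator and bounds its risk. Section \ref{sec:id} bounds the identified set, and Section \ref{sec:lower} gives lower bounds. Proofs are in the appendix.

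\section{Sparse Approximation under Monotonicity}\label{sec:approx}

In this section we show that, in the presence of a monotone instrument, the class
$$
\M:=\{g:\R^d\to[0,1]:\ g\text{ is Borel and increasing}\}
$$
is small in $\|\cdot\|_2$. We need two conditions on the design.

\begin{assumption}[Normal design]\label{as:normal}
The vector $(X,W)$ is jointly normal, and each of its components has mean zero and variance one.
\end{assumption}

\begin{assumption}[Monotone IV]\label{as:miv}
For some $\kappa\in(0,1]$, there is a linear combination $W_0$ of the components of $W$ such that $\Var(W_0)=1$ and $\Cov(X_j,W_0)\ge\kappa$ for all $j\in[d]$.
\end{assumption}

The correlation matrix may be singular and may have any number of factors. Since increasing transformations of the coordinates preserve monotonicity, Assumption \ref{as:normal} covers normal copulas with known continuous marginals. Under normality, the distribution of $X$ given $W_0$ is stochastically increasing exactly when all the covariances in Assumption \ref{as:miv} are non-negative, and $\kappa$ measures the strength of the shift. The researcher need not know $W_0$ or $\kappa$.

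In the following examples, $W_0,W_1,\dots$ and $U_0,U_1,\dots$ are independent standard normal variables. The $U_j$ are unobserved and may be correlated with $\varepsilon$.

\begin{example}[Common and specific shifters]\label{ex:own}
Let $X_j=(W_0+W_j+U_0+U_j)/2$ and $W=(W_0,\dots,W_d)$. Assumption \ref{as:miv} holds with $\kappa=1/2$. \QEDA
\end{example}

\begin{example}[Few instruments]\label{ex:few}
Let $\tilde W=(W_1,\dots,W_{m-1})$, $W=(W_0,\tilde W)$, and $X_j=(W_0+\theta_j'\tilde W+U_0+U_j)/2$, where the $\theta_j$ are unit vectors with
$$
|\theta_j'\theta_l|\le4\{\log d/(m-1)\}^{1/2}\quad\text{for }j\ne l.
$$
By Hoeffding's inequality, normalized random sign vectors have this property with probability at least $1-d^{-6}$. Again $\kappa=1/2$, but $m$ can be far smaller than $d$. \QEDA
\end{example}

\begin{example}[Independent pairs]\label{ex:indep}
Let $X_j=(W_j+U_j)/\sqrt2$ and $W=(W_1,\dots,W_d)$. Every regressor has a strong instrument of its own, but the largest admissible $\kappa$ is $(2d)^{-1/2}$. \QEDA
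\end{example}

For an integer $K\ge1$, define
$$
\Lambda_K:=K\log(2K)\log(2K\ell),\qquad M_K:=e^{9\Lambda_K},
$$
and write $p_b(x):=\sum_{|\alpha|\le K}b_\alpha x^\alpha$. For fixed $K$, the number $M_K$ is polynomial in $\ell$, whereas $p_b$ has about $d^K$ coefficients.

\begin{theorem}[Sparse approximation]\label{thm:approx}
Let Assumptions \ref{as:normal} and \ref{as:miv} hold. For every $g\in\M$ and every $K\ge1$, there is a coefficient vector $b$ such that
$$
\|b\|_1\le M_K\qquad\text{and}\qquad\|g-p_b\|_2^2\le\frac{2}{\kappa\sqrt K}.
$$
\end{theorem}

The proof expands $g$ in Hermite polynomials. The two monotonicity conditions bound the tail of the expansion, and they show that its linear term is a combination of the $X_j$ with total weight at most $1/\kappa$. The second property survives when we write $X$ as a sum of two independent rescaled copies and fix one of them. We can therefore recover the term of degree $k$ from terms of degree about $k/2$ of other increasing functions. There are only $\lceil\log_2k\rceil$ such steps, and each costs a factor polynomial in $k$ and $\ell$.

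The theorem also has a consequence for first stages that are not linear. Let $X=r(W_0,\xi)$ for a Borel map $r$, where $\xi\in\R^D$ collects the other instruments and the unobserved heterogeneity. Suppose that, for some $L>0$ and all $j$,
\begin{equation}\label{eq:nonlinear}
r_j(\bar w,\bar\xi)\ge r_j(w,\xi)\quad\text{whenever}\quad\bar w-w\ge L\|\bar\xi-\xi\|_\infty.
\end{equation}
For continuously differentiable $r$, this holds if $\sum_l|\partial r_j/\partial\xi_l|\le L\,\partial r_j/\partial w$.

\begin{corollary}[Nonlinear first stages]\label{cor:nonlinear}
Let \eqref{eq:nonlinear} hold, with $W_0\sim N(0,1)$ independent of a centered normal vector $\xi$ whose components have variance one. For every $\delta\in(0,1)$ and every $d$, the class $\M$ contains a $\delta/2$-net $\mathcal N$ in $\|\cdot\|_2$ with
$$
\log|\mathcal N|\le\{2\log(2D+2)\}^{C},
$$
where $C$ depends only on $\delta$ and $L$. If, in addition, \eqref{eq:model} holds with $g\in\M$ and $Y\in[0,1]$, and the distribution of $(X,W)$ is known, then a minimizer $\tilde g$ of $\Ep_n[(Y-(Th)(W))^2]$ over $h\in\mathcal N$ satisfies $\|T(\tilde g-g)\|_2\le\delta$ with probability at least $1-2|\mathcal N|e^{-n\delta^4/8}$.
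\end{corollary}

\begin{remark}[Relation to the bound of CW]
The first step of the proof gives, for $g\in\M$ satisfying \eqref{eq:model},
$$
\Ep\big|g(X)-\Ep[g(X)]\big|\le\sqrt{\pi/2}\;\Cov(Y,W_0)/\kappa .
$$
This is a dimension-free counterpart, for normal designs, of CW's lower bound on $T$. It is informative when $g$ is nearly constant. Theorem \ref{thm:approx} is informative for all $g\in\M$. \QEDA
\end{remark}

\begin{remark}[Exogenous regressors]
Theorem \ref{thm:approx} uses $W_0$ only as a common factor of the regressors. Taking $W=X$, our results therefore apply to isotonic regression whenever some linear combination of the normal regressors has correlation at least $\kappa$ with each of them. \QEDA
\end{remark}

\section{Non-asymptotic Risk Bounds with Many Regressors}\label{sec:risk}

Let $(Y_i,X_i,W_i)$, $i=1,\dots,n$, be an i.i.d.\ sample from \eqref{eq:model}. We add two conditions.

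\begin{assumption}[Monotone regression function]\label{as:g}
The function $g$ belongs to $\M$, and $\Ep[Y^4]\le C_Y$.
\end{assumption}

\begin{assumption}[Relevance]\label{as:rel}
There are constants $1\le\tau\le s$ and $\eta\ge0$ such that, for each $j\in[d]$, some $\pi_j\in\R^m$ satisfies
$$
\|\pi_j\|_1\le s,\qquad\Var(\pi_j'W)\le\tau^2,\qquad\max_{l\in[d]}|\Cov(X_j-\pi_j'W,X_l)|\le\eta .
$$
\end{assumption}

Assumption \ref{as:rel} asks that a combination of instruments reproduce the covariances of each regressor with all regressors, up to an error $\eta$. It involves second moments only. With $\eta=0$ it is a quantitative form of the linear rank condition, and with $\eta>0$ it allows $m<d$.

In Example \ref{ex:own}, the choice $\pi_j'W=W_0+W_j$ gives $s=\tau=2$ and $\eta=0$. In Example \ref{ex:indep}, the choice $\sqrt2W_j$ gives the same constants. In Example \ref{ex:few}, take $\pi_j'W=W_0+\theta_j'\tilde W$. Then $\Cov(X_j-\pi_j'W,X_l)=(1\{j=l\}-\theta_j'\theta_l)/4$, so the assumption holds with
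\begin{equation}\label{eq:few}
\tau=2,\qquad s=1+\sqrt m,\qquad\eta=\{\log d/(m-1)\}^{1/2}.
\end{equation}

The estimator uses the instruments to estimate the moments $\gamma_\alpha:=\Ep[g(X)X^\alpha]$, and then fits a polynomial to these moments. For a symmetric $d\times d$ matrix $\Delta$, define
$$
\psi_\alpha(v;\Delta):=\frac{\partial^k}{\partial t_{\alpha_1}\cdots\partial t_{\alpha_k}}\exp\big(t'v+t'\Delta t/2\big)\Big|_{t=0},\qquad\alpha\in[d]^k .
$$
For instance, $\psi_j=v_j$ and $\psi_{jl}=v_jv_l+\Delta_{jl}$. There are three steps.
\begin{enumerate}
\item For each $j$, let $\hat\pi_j$ minimize, over $\|\pi\|_1\le s$,
\begin{equation}\label{eq:first}
\max_{l\in[d]}\big|\Ep_n[(X_j-\pi'W)X_l]\big|+\big(\Ep_n[(\pi'W)^2]-\tau^2\big)_+ .
\end{equation}
\item Let $\hat V=(\hat\pi_1'W,\dots,\hat\pi_d'W)'$ and $\hat\Delta=\Ep_n[XX'-\hat V\hat V']$. For $|\alpha|\le K$, set $\hat\gamma_\alpha=\Ep_n[Y\psi_\alpha(\hat V;\hat\Delta)]$.
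\item Let $\hat b$ minimize, over $\|b\|_1\le M_K$,
\begin{equation}\label{eq:second}
\Ep_n[p_b(X)^2]-2\sum_{|\alpha|\le K}b_\alpha\hat\gamma_\alpha ,
\end{equation}
and let $\hat g$ be $p_{\hat b}$ truncated to $[0,1]$.
\end{enumerate}

\begin{theorem}[Non-asymptotic risk bound]\label{thm:risk}
Let Assumptions \ref{as:normal}--\ref{as:rel} hold. For all $n$, $d$, $m$, and $K\ge1$,
\begin{equation}\label{eq:risk}
\Ep\|\hat g-g\|_2^2\le\frac{2}{\kappa\sqrt K}+e^{C\Lambda_K}\Big(\tau^K\eta+\frac{s^{K+2}}{\sqrt n}\Big),
\end{equation}
where $C$ depends only on $C_Y$.
\end{theorem}

The three terms reflect approximation, lack of identification, and sampling noise. Apart from the constants in the assumptions, the dimensions enter only through $\log\ell$, a double logarithm, in $\Lambda_K$.

\begin{corollary}[Sample size and rate of convergence]\label{cor:rate}
Let Assumptions \ref{as:normal}--\ref{as:rel} hold.
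\begin{enumerate}
\item[(i)] For $\epsilon\in(0,1)$, let $K=\lceil16/(\kappa\epsilon)^2\rceil$. There is a constant $C$, depending only on $\epsilon$, $\kappa$, $\tau$, and $C_Y$, such that $\Ep\|\hat g-g\|_2^2\le\epsilon$ whenever $n\ge(2s\ell)^C$ and $\eta\le(2\ell)^{-C}$.
\item[(ii)] Let $\eta=0$ and $n\ge16$. There are constants $c$ and $C$, depending only on $s$ and $C_Y$, with the following property. If $K$ is the largest integer with $\Lambda_K\le c\log n$, or $K=1$ if there is none, then
$$
\Ep\|\hat g-g\|_2^2\le\frac C\kappa\Big(\frac{\log\log n\cdot\log(\ell\log n)}{\log n}\Big)^{1/2}.
$$
For fixed $\kappa$, $s$, and $C_Y$, the risk tends to zero uniformly if $\log\ell=o(\log n)$.
\end{enumerate}
\end{corollary}

By \eqref{eq:few}, part (i) applies to Example \ref{ex:few}. For every $\epsilon$ there are exponents $C_1$ and $C_2$ such that, for all large $d$, accuracy $\epsilon$ is attained with $\lceil(\log d)^{C_1}\rceil$ instruments and $\lceil(\log d)^{C_2}\rceil$ observations.

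\begin{remark}[On implementation]
Both optimization problems are convex, although the second has about $d^K$ variables. The inputs are $K$ and the bounds $s$ and $\tau$. Monotonicity is not imposed on $\hat g$. Its role is to justify the $\ell_1$ constraint and to control the effect of $\eta$. \QEDA
\end{remark}

\section{Identification Bounds without the Order Condition}\label{sec:id}

The identified set is $\Theta:=\{h\in\M:Th=Tg\}$. When $m<d$ and $\Var(X)$ is nonsingular, $T$ annihilates a nonzero linear function, so completeness fails. The next result shows that $\Theta$ can nevertheless be small.

\begin{theorem}[Identification and stability]\label{thm:id}
Let Assumptions \ref{as:normal}, \ref{as:miv}, and \ref{as:rel} hold. For all $g_1,g_2\in\M$ and $K\ge1$,
$$
\|g_1-g_2\|_2^2\le\frac{8}{\kappa\sqrt K}+e^{C\Lambda_K}\tau^K\big(\eta+\|T(g_1-g_2)\|_2\big).
$$
In particular, for fixed $\kappa$ and $\tau$, the diameter of $\Theta$ tends to zero uniformly in $g\in\M$ along any sequence of designs with $\log\ell=o(\log(1/\eta))$.
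\end{theorem}

In Example \ref{ex:few} with $m\le d$, the last condition holds if $d\to\infty$ and $\log\log d=o(\log m)$. The conclusion needs both a common factor and a small $\eta$.

\begin{theorem}[Failure of identification]\label{thm:nonid}
Let Assumption \ref{as:normal} hold. In each of the following cases there are $g_+,g_-\in\M$ with $Tg_+=Tg_-$ and the stated separation.
\begin{enumerate}
\item[(i)] If the regressors are independent and $m<d$, then $\|g_+-g_-\|_2^2\ge1/(4\pi)$.
\item[(ii)] If Assumption \ref{as:rel} fails for a given $\eta$ and all $s$ and $\tau$, then $\|g_+-g_-\|_2^2\ge\eta^2/(4\pi)$.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

Fix a distribution of $(X,W)$, and let
$$
R_n:=\inf_{\tilde g}\ \sup\ \Ep\|\tilde g-g\|_2^2 .
$$
The infimum is over all estimators, which may use the distribution of $(X,W)$. The supremum is over all distributions with this marginal that satisfy \eqref{eq:model} with $g\in\M$ and $Y\in\{0,1\}$.

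\begin{theorem}[Minimax lower bounds]\label{thm:lower}
There are universal constants $c$ and $n_0$ such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(i)] If Assumption \ref{as:normal} holds and $\Var(X_1|W)\ge\sigma^2>0$, then $R_n\ge c\sigma/\sqrt{\log n}$.
\item[(ii)] In Example \ref{ex:indep}, $R_n\ge c\min\{1,(d/\log n)^{1/2}\}$.
\item[(iii)] If $\log d\ge(\log n)^2$, there is a design satisfying Assumptions \ref{as:normal}, \ref{as:miv}, and \ref{as:rel}, with $m=d+1$, $\kappa=2^{-1/2}$, $s=\tau=1$, and $\eta=0$, in which
$$
R_n\ge\frac{c}{\sqrt{r\log r}},\qquad r:=2+\frac{\log n}{\log\log d}.
$$
\end{enumerate}
\end{theorem}

Part (i) applies to each design separately. If $\eta=0$, the constants $\sigma$, $\kappa$, and $s$ are fixed, and $\ell$ is at most a power of $\log n$, it shows that no estimator improves on $\hat g$ in worst-case risk by more than a factor of order $\log\log n$, even with knowledge of the design. Part (ii) shows that the factor $1/\kappa$ in Corollary \ref{cor:rate}(ii) cannot be replaced by a smaller power of $1/\kappa$. Part (iii) shows that the dependence on $\log\log d$ is necessary. Together with Corollary \ref{cor:rate}, these bounds give \eqref{eq:intro}.

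\begin{corollary}[Minimax rate and threshold for consistency]\label{cor:minimax}
Let $R^*_{n,d}$ be the minimax mean squared error over all distributions satisfying Assumptions \ref{as:normal}--\ref{as:rel} with $\kappa=1/2$, $s=\tau=2$, $\eta=0$, $C_Y=1$, and $m\le d+1$. Let $\rho_{n,d}$ denote \eqref{eq:intro}. For $d\ge3$ and $n\ge n_0$,
$$
\frac{c\,\rho_{n,d}}{\sqrt{\log\log n}}\le R^*_{n,d}\le C\rho_{n,d}\log\log n .
$$
Moreover, for $d_n\ge 3$, $R^*_{n,d_n}\to0$ if and only if $\log\log d_n=o(\log n)$.
\end{corollary}

\begin{remark}[Smoothness is no substitute for monotonicity]
In Example \ref{ex:own}, let $g_-=1/2$ and $g_+(x)=\{1+\cos(\sum_j(-1)^jx_j)\}/2$. All partial derivatives of these functions, of all orders, are bounded by one. The argument of the cosine has conditional variance at least $d/4$ given $W$, so $|T(g_+-g_-)|\le e^{-d/8}/2$, while $\|g_+-g_-\|_2^2\ge1/8$. By Lemma \ref{lem:two}, every estimator has risk at least $1/64$ at one of the two functions if $n\le e^{d/8}$. \QEDA
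\end{remark}

\appendix
\section{Proofs for Section \ref{sec:approx}}

Write all components of $(X,W)$ as linear functions of a standard normal vector $Z$ in a Euclidean space $\mathcal H$. Thus $X_j=a_j'Z$ and $W_0=w_0'Z$, where $|a_j|=|w_0|=1$ and $a_j'w_0\ge\kappa$. Let
$$
\mathcal F:=\{z\mapsto g(a_1'z,\dots,a_d'z):g\in\M\}.
$$
For $\lambda\in(0,1)$ and $y\in\mathcal H$, put $f^y(z):=f(\sqrt\lambda\,z+\sqrt{1-\lambda}\,y)$. If $f\in\mathcal F$, then $f^y\in\mathcal F$.

Let $H_k(z):=\nabla_t^k\exp(t'z-|t|^2/2)|_{t=0}\in\mathcal H^{\otimes k}$ be the Hermite tensor, and define
$$
J_kf:=\Ep[f(Z)H_k(Z)]/\sqrt{k!},\qquad a_\alpha:=a_{\alpha_1}\otimes\dots\otimes a_{\alpha_k}.
$$
The tensor $J_kf$ is symmetric. The facts about these objects that we use are collected in Lemma \ref{lem:hermite}. The symbol $\preceq$ denotes the positive semidefinite order.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
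If $\kappa^{-2}>K$, take $b=0$. Suppose that $\kappa^{-2}\le K$, and let $f\in\mathcal F$ correspond to $g$.

Fix $1\le k\le K$ and put $v=J_kf$, so that $|v|\le1$. Take $\mu$ and $A_k\le A_K$ from Lemma \ref{lem:main} below. Write $v=v_k+\bar v_k$, where $v_k$ is the projection of $v$ on the eigenspaces of $\Gamma_\mu$ with eigenvalues above $t:=(K^2A_K)^{-k}$. By that lemma,
$$
|\bar v_k|^4=\langle v,\bar v_k\rangle^2\le A_Kt^{1/k}|\bar v_k|^2,
$$
so $|\bar v_k|^2\le K^{-2}$. Next, $v_k=\Gamma_\mu u$ for some $u$ in the span of the same eigenspaces. Hence $v_k=\sum_\alpha\mu_\alpha\langle a_\alpha,u\rangle a_\alpha$, and
\begin{equation}\label{eq:atomic}
\sum_\alpha\mu_\alpha|\langle a_\alpha,u\rangle|\le\langle u,\Gamma_\mu u\rangle^{1/2}\le t^{-1/2}|v_k|\le(K^2A_K)^{k/2}.
\end{equation}

Consider the random variable
$$
\Ep[f(Z)]+\sum_{k=1}^K\langle v_k,H_k(Z)\rangle/\sqrt{k!}.
$$
By Lemmas \ref{lem:hermite}(i) and \ref{lem:first}(ii), its mean squared distance from $f(Z)$ is at most $K^{-1}+(2\kappa\sqrt K)^{-1}\le2/(\kappa\sqrt K)$. By Lemma \ref{lem:hermite}(ii), $\langle a_\alpha,H_k(Z)\rangle$ is a polynomial in $X$ whose coefficients have $\ell_1$ norm at most $k!$. So \eqref{eq:atomic} shows that the random variable equals $p_b(X)$ with
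$$
\|b\|_1\le2K(K^3A_K)^{K/2}.
$$
Finally, $A_K\le K(2K\ell)^{5\log_2(2K)}$, which gives $\|b\|_1\le(2K\ell)^{6K\log_2(2K)}\le M_K$.
\end{proof}

\begin{lemma}\label{lem:first}
Let Assumptions \ref{as:normal} and \ref{as:miv} hold, and let $f\in\mathcal F$. Then (i) $J_1f=\sum_j\beta_ja_j$ for some $\beta_j\ge0$ with $\sum_j\beta_j\le1/\kappa$, and (ii) $\sum_{k>K}|J_kf|^2\le(2\kappa\sqrt K)^{-1}$ for all $K\ge1$.
\end{lemma}

\begin{proof}
Suppose first that $g$ is smooth with bounded gradient, and let $\beta_j=\Ep[\partial_jg(X)]\ge0$. Integration by parts gives $J_1f=\Ep[\nabla f(Z)]=\sum_j\beta_ja_j$. Taking the inner product with $w_0$,
$$
\kappa\sum_j\beta_j\le\Ep[f(Z)W_0]\le(2\pi)^{-1/2}.
$$
This proves (i). Since $\partial_jg\ge0$ and $|a_j|=1$, we also have $\Ep|\nabla f(Z)|\le\sum_j\beta_j$.

Let $\bar Z$ be an independent copy of $Z$, and put $Z_t=Z\cos t+\bar Z\sin t$. The derivative of $Z_t$ in $t$ is standard normal and independent of $Z_t$. Integrating over $t\in[0,\theta]$ therefore gives
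\begin{equation}\label{eq:rotation}
\Ep|f(Z_\theta)-f(Z)|\le\theta\sqrt{2/\pi}\;\Ep[f(Z)W_0]/\kappa\le\theta/(\pi\kappa).
\end{equation}
Since $0\le f\le1$, the left side is at least
$$
\Ep[(f(Z_\theta)-f(Z))^2]=2\sum_k(1-\cos^k\theta)|J_kf|^2 .
$$
For $\theta=K^{-1/2}$ and $k>K$, we have $\cos^k\theta\le e^{-1/2}$. As $\pi(1-e^{-1/2})>1$, (ii) follows. The choice $\theta=\pi/2$ in \eqref{eq:rotation} gives the inequality in Remark 1.

For general $g\in\M$, the vector $X$ is almost surely a continuity point of $g$. Indeed, condition on $Z-w_0W_0$. Then $X$ moves along a line in the direction $x_0=(a_j'w_0)_j$, whose coordinates are all positive. The restriction of $g$ to this line is monotone, hence almost surely continuous at $X$. Continuity in $\R^d$ follows because, for every $t>0$, $g(X-tx_0)\le g(x)\le g(X+tx_0)$ for all $x$ near $X$. Mollifications of $g$ thus belong to $\M$ and converge to $g$ in $\|\cdot\|_2$. All the claims pass to the limit, using compactness of the set of admissible $\beta$ in (i).
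\end{proof}

For a probability vector $\mu$ on $[d]^k$, define the positive semidefinite operator
$$
\Gamma_\mu:=\sum_{\alpha\in[d]^k}\mu_\alpha\,a_\alpha a_\alpha'
$$
on $\mathcal H^{\otimes k}$. The next lemma is the main step of the paper.

\begin{lemma}\label{lem:main}
Let Assumptions \ref{as:normal} and \ref{as:miv} hold. For every $f\in\mathcal F$ and $k\ge1$, there is a probability vector $\mu$ on $[d]^k$ such that
$$
(J_kf)(J_kf)'\preceq A_k\,\Gamma_\mu^{1/k},\qquad A_k:=\kappa^{-2}(17k\ell^2)^{\lceil\log_2k\rceil}.
$$
\end{lemma}

\begin{proof}
For $k=1$, take $\mu$ proportional to $\beta$ in Lemma \ref{lem:first}(i), or any $\mu$ if $\beta=0$, and apply Jensen's inequality. Let $k\ge2$, and suppose that the claim holds in all lower degrees for all functions in $\mathcal F$. Let $i$ and $j$ be $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ in either order, so that $j\le2i$. We first find a probability vector $\nu$ on $[d]^i$ with
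\begin{equation}\label{eq:half}
(J_kf)(J_kf)'\preceq A_k\,\Gamma_\nu^{1/i}\otimes I,
\end{equation}
where $I$ is the identity on $\mathcal H^{\otimes j}$.

\emph{Step 1: reduction to degree $i$.} Take $\lambda=i/k$. For each $y$, the induction hypothesis gives $\mu(y)$ with $(J_if^y)(J_if^y)'\preceq A_i\Gamma_{\mu(y)}^{1/i}$. The map $y\mapsto J_if^y$ is continuous, so the set of admissible pairs $(y,\mu)$ is closed and has nonempty compact sections. We may therefore choose $\mu(y)$ to be Borel.

For $u\in\mathcal H^{\otimes i}\otimes\mathcal H^{\otimes j}$, let $(Ru)(y)\in\mathcal H^{\otimes i}$ be the contraction of the last $j$ indices of $u$ with $H_j(y)/\sqrt{j!}$. By Lemma \ref{lem:hermite}(i), $R$ is an operator of norm at most one into the space of $\mathcal H^{\otimes i}$-valued functions that are square integrable under the law of $Z$. On that space, let $G$ be multiplication by $\Gamma_{\mu(y)}$.

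The binomial distribution with parameters $k$ and $i/k$ has mode $i$, so $\binom ki\lambda^i(1-\lambda)^j\ge1/(k+1)$. Lemma \ref{lem:hermite}(iv) and Jensen's inequality now give
\begin{align}
\langle J_kf,u\rangle^2&\le(k+1)\,\Ep\big[\langle J_if^Z,(Ru)(Z)\rangle^2\big]\nonumber\\
&\le(k+1)A_i\langle u,R^*G^{1/i}Ru\rangle\le(k+1)A_i\langle u,(R^*GR)^{1/i}u\rangle,\label{eq:step1}
\end{align}
where the last inequality is Lemma \ref{lem:operator}(ii).

\emph{Step 2: a bound on $R^*GR$.} For $\alpha\in[d]^i$, the function $P_\alpha(y):=\langle a_\alpha,(Ru)(y)\rangle$ is a polynomial of degree at most $j$. By Lemma \ref{lem:hermite}(i),
$$
\Ep[P_\alpha(Z)^2]\le\langle u,(a_\alpha a_\alpha'\otimes I)u\rangle .
$$
Let $\bar\mu_\alpha=\Ep[\mu_\alpha(Z)]$, and recall that $\ell>1$. H\"older's inequality, the bound $0\le\mu_\alpha\le1$, and Lemma \ref{lem:hermite}(iii) yield
$$
\Ep[\mu_\alpha(Z)P_\alpha(Z)^2]\le\bar\mu_\alpha^{1-1/\ell}\big(\Ep|P_\alpha(Z)|^{2\ell}\big)^{1/\ell}\le\bar\mu_\alpha^{1-1/\ell}(2\ell)^j\,\Ep[P_\alpha(Z)^2].
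$$
By concavity, $\sum_\alpha\bar\mu_\alpha^{1-1/\ell}\le d^{i/\ell}\le e^i$. Let $\nu_\alpha$ be proportional to $\bar\mu_\alpha^{1-1/\ell}$. This choice does not depend on $u$, and summing over $\alpha$ gives
$$
R^*GR\preceq e^i(2\ell)^j\,\Gamma_\nu\otimes I .
$$
By Lemma \ref{lem:operator}(i) and $j\le2i$, it follows that $(R^*GR)^{1/i}\preceq4e\ell^2\,\Gamma_\nu^{1/i}\otimes I$. Since $4e(k+1)\le17k$ and $\lceil\log_2i\rceil\le\lceil\log_2k\rceil-1$, inequality \eqref{eq:step1} implies \eqref{eq:half}.

\emph{Step 3: combining the two halves.} Exchanging $i$ and $j$ and using the symmetry of $J_kf$, we obtain a probability vector $\tilde\nu$ on $[d]^j$ with
$$
(J_kf)(J_kf)'\preceq A_k\,I\otimes\Gamma_{\tilde\nu}^{1/j}.
$$
This upper bound commutes with the one in \eqref{eq:half}. Lemma \ref{lem:operator}(iii), with $\theta=i/k$, gives
$$
(J_kf)(J_kf)'\preceq A_k\,\Gamma_\nu^{1/k}\otimes\Gamma_{\tilde\nu}^{1/k}=A_k\,\Gamma_{\nu\otimes\tilde\nu}^{1/k}.
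$$
This completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonlinear}]
Let $\tilde x(w,\xi)\in\R^{2D}$ have coordinates $(w\pm L\xi_l)/\sqrt{1+L^2}$. The vector $\tilde X=\tilde x(W_0,\xi)$, with the single instrument $W_0$, satisfies Assumptions \ref{as:normal} and \ref{as:miv} with $\kappa=(1+L^2)^{-1/2}$. For $g\in\M$, define
$$
h(x):=\sup\{g(r(w,\xi)):\tilde x(w,\xi)<x\text{ in every coordinate}\},
$$
with $\sup\emptyset=0$. This function is increasing and lower semicontinuous. By \eqref{eq:nonlinear}, $h(\tilde x(w,\xi))$ lies between $g(r(w,\xi))$ and its left limit in $w$. Hence $h(\tilde X)=g(X)$ almost surely.

Apply Theorem \ref{thm:approx} to $h$, with $K=K(\delta,L)$ so large that the error is at most $\delta/8$ in $\|\cdot\|_2$. The approximating polynomial is a convex combination of the functions $0$ and $\pm M_K\tilde X^\alpha$, $|\alpha|\le K$, whose second moments are at most $M_K^2K^K$. Sample $t=\lceil64M_K^2K^K/\delta^2\rceil$ of these functions independently with the convex weights, as in Maurey's argument. Their average has mean squared distance at most $\delta^2/64$ from the polynomial, so some such average is within $\delta/8$ of it. There are at most $\{3(2D+1)^K\}^t$ averages. Choosing one element of $\M$ within $\delta/4$ of each average, when there is one, gives the net.

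For the last claim, $\Ep[(Y-(Th)(W))^2]$ equals $\|T(h-g)\|_2^2$ plus a constant. By Hoeffding's inequality, with the stated probability all $|\mathcal N|$ sample criteria are within $\delta^2/4$ of their means. On this event, $\|T(\tilde g-g)\|_2^2\le\delta^2/4+\delta^2/2$.
\end{proof}

\section{Proofs for Section \ref{sec:risk}}

We use repeatedly that factors of the form $(CK\ell)^{CK}$ are bounded by $e^{C'\Lambda_K}$. Note also that $\psi_\alpha(v;\Delta)$ is a sum over the partial matchings of $[k]$, of which there are at most $k!$. Each term is a product of one entry of $\Delta$ for each pair and one coordinate of $v$ for each unmatched index.

\begin{proof}[Proof of Theorem \ref{thm:risk}]
The loss is at most one, so we may assume that $\kappa^{-2}\le K$. Let $\delta$ be the largest absolute difference between the sample mean and the expectation over two families of variables: the monomials in $(X,W)$ of degree at most $2K$, and the products of $Y$ with monomials in $W$ of degree at most $K$. There are at most $2e^{2K\ell}$ such variables. They are bounded by $(1+|Y|)S^{2K}$, where $S=\max\{1,\|X\|_\infty,\|W\|_\infty\}$ satisfies $(\Ep S^p)^{1/p}\le C\sqrt{p+\ell}$ for $p\ge1$. Symmetrization and the sub-Gaussian maximal inequality give
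\begin{equation}\label{eq:delta}
\Ep[\delta]\le C(K\ell/n)^{1/2}\big(\Ep[(1+|Y|)^2S^{4K}]\big)^{1/2}\le e^{C\Lambda_K}/\sqrt n .
\end{equation}
Put $\bar\eta=\eta+6s^2\delta$. If $\bar\eta>1$, the loss is at most $\bar\eta$. Suppose from now on that $\bar\eta\le1$. Until the last line of the proof, expectations refer to a new observation, with all estimates held fixed.

\emph{First stage.} On $\|\pi\|_1\le s$, the criterion \eqref{eq:first} is within $3s^2\delta$ of its population version, whose minimum is at most $\eta$. The population criterion at $\hat\pi_j$ is therefore at most $\bar\eta$. Hence, for all $j$ and $l$,
$$
\Var(\hat V_j)\le2\tau^2,\qquad|\Cov(X_j-\hat V_j,X_l)|\le\bar\eta .
$$
Let $\Delta=\Var(X)-\Var(\hat V)$. The entries of $\hat\Delta-\Delta$ are bounded by $2s^2\delta$, and those of $\Delta$ and $\hat\Delta$ by $4s^2$.

\emph{Moments.} Let $|\alpha|=k\le K$. As a polynomial in $W$, $\psi_\alpha(\hat V;\hat\Delta)$ has coefficients of $\ell_1$ norm at most $k!(2s)^k$. So
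$$
\big|\hat\gamma_\alpha-\Ep[Y\psi_\alpha(\hat V;\hat\Delta)]\big|\le k!(2s)^k\delta .
$$
By \eqref{eq:model}, we may replace $Y$ by $g(X)$ in this expectation. Replacing $\hat\Delta$ by $\Delta$ changes the coefficients by at most $k!\,k(2s)^k\delta$ in $\ell_1$ norm, and each monomial in $W$ of degree at most $K$ has absolute mean at most $K^K$. Lemma \ref{lem:moments} below compares $\Ep[g(X)\psi_\alpha(\hat V;\Delta)]$ with $\gamma_\alpha$. Using $\tau\le s$ and $\kappa^{-1}\le\sqrt K$, we obtain
$$
\zeta:=\max_{|\alpha|\le K}|\hat\gamma_\alpha-\gamma_\alpha|\le e^{C\Lambda_K}\big(\tau^K\eta+s^{K+2}\delta\big).
$$

\emph{Second stage.} On $\|b\|_1\le M_K$, the criterion \eqref{eq:second} is within $M_K^2\delta+2M_K\zeta$ of $\|p_b-g\|_2^2-\|g\|_2^2$. Truncation does not increase the loss, so Theorem \ref{thm:approx} gives
$$
\|\hat g-g\|_2^2\le\frac2{\kappa\sqrt K}+2M_K^2\delta+4M_K\zeta .
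$$
Thus, whether or not $\bar\eta\le1$, the loss is at most $2/(\kappa\sqrt K)+e^{C\Lambda_K}(\tau^K\eta+s^{K+2}\delta)$. Taking the expectation over the sample and using \eqref{eq:delta} proves \eqref{eq:risk}.
\end{proof}

\begin{lemma}\label{lem:moments}
Let Assumptions \ref{as:normal} and \ref{as:miv} hold. Let $V\in\R^d$ be a linear function of $W$ with $\Var(V_j)\le\bar\tau^2$ and $|\Cov(X_j-V_j,X_l)|\le\bar\eta$ for all $j,l$, where $\bar\tau\ge1$. Put $\Delta=\Var(X)-\Var(V)$. Then, for $g\in\M$ and $|\alpha|\le K$,
$$
\big|\Ep[g(X)\psi_\alpha(V;\Delta)]-\Ep[g(X)X^\alpha]\big|\le(2K)^{2K}\bar\tau^K\bar\eta/\kappa,
$$
and $(\Ep[\psi_\alpha(V;\Delta)^2])^{1/2}\le K^{2K}\bar\tau^K$.
\end{lemma}

\begin{proof}
Write $V_j=\tilde a_j'Z$ and $\Sigma=\Var(X)$. The generating functions of $\psi_\alpha(V;\Delta)$ and $X^\alpha$ are
$$
e^{t'\Sigma t/2}\,e^{t'V-t'\Var(V)t/2}\qquad\text{and}\qquad e^{t'\Sigma t/2}\,e^{t'X-t'\Sigma t/2}.
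$$
Differentiating shows that $\psi_\alpha(V;\Delta)$ is a linear combination of at most $K!$ terms $\langle\tilde a_\beta,H_{|\beta|}(Z)\rangle$, where $\beta$ is a subtuple of $\alpha$, with coefficients in $[-1,1]$. It also shows that $X^\alpha$ is the same combination of the terms $\langle a_\beta,H_{|\beta|}(Z)\rangle$. The second claim follows from Lemma \ref{lem:hermite}(i).

For the first claim, let $|\beta|=k\ge1$, and let $f\in\mathcal F$ correspond to $g$. The difference $a_\beta-\tilde a_\beta$ telescopes into $k$ tensors. Up to the order of the factors, each has the form $(a_j-\tilde a_j)\otimes u$ with $|u|\le\bar\tau^{k-1}$. Take $\lambda=1/2$. By Lemma \ref{lem:first}(i), $|\langle J_1f^y,a_j-\tilde a_j\rangle|\le\bar\eta/\kappa$ for every $y$. Lemma \ref{lem:hermite}(iv) and (i) give
\begin{align*}
\big|\Ep[f(Z)\langle(a_j-\tilde a_j)\otimes u,H_k(Z)\rangle]\big|&=2^{k/2}\big|\Ep[\langle J_1f^Z,a_j-\tilde a_j\rangle\langle u,H_{k-1}(Z)\rangle]\big|\\
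&\le2^{k/2}\sqrt{(k-1)!}\;\bar\tau^{k-1}\bar\eta/\kappa .
\end{align*}
Summing over the $k$ tensors and over the terms of the combination proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
In part (i), the first term of \eqref{eq:risk} is at most $\epsilon/2$. For this fixed $K$, $e^{C\Lambda_K}$ is bounded by a fixed power of $2\ell$, and the claim follows.

In part (ii), $s^{K+2}\le e^{C\Lambda_K}$ with $C$ depending on $s$. If $c$ is small and $\Lambda_K\le c\log n$, the second term of \eqref{eq:risk} is at most $n^{-1/4}$. Moreover, $K\le C\log n$ and $\Lambda_{K+1}>c\log n$, so
$$
K\ge\frac{c'\log n}{\log\log n\cdot\log(\ell\log n)}.
$$
This gives the bound. If $\Lambda_1>c\log n$, the bound is trivial for large $C$. Finally, if $\log\ell=o(\log n)$, then $\Lambda_k=o(\log n)$ for every fixed $k$, so the chosen $K$ tends to infinity.
\end{proof}

\section{Proofs for Section \ref{sec:id}}

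\begin{proof}[Proof of Theorem \ref{thm:id}]
We may assume that $\kappa^{-2}\le K$. Let $h=g_1-g_2$, and let $q$ be the difference of the polynomials given by Theorem \ref{thm:approx}. Then
$$
\|h\|_2^2\le\|h-q\|_2^2+2\Ep[h(X)q(X)]\le\frac8{\kappa\sqrt K}+4M_K\max_{|\alpha|\le K}|\Ep[h(X)X^\alpha]| .
$$
Apply Lemma \ref{lem:moments} to $g_1$ and $g_2$ with $V_j=\pi_j'W$. As $\psi_\alpha(V;\Delta)$ is a function of $W$,
$$
|\Ep[h(X)X^\alpha]|\le2(2K)^{2K}\tau^K\eta/\kappa+K^{2K}\tau^K\|Th\|_2 .
$$
This proves the inequality. If $\log\ell=o(\log(1/\eta))$, then $e^{C\Lambda_K}\tau^K\eta\to0$ for every fixed $K$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonid}]
Let $b\in\R^d$ satisfy $\Cov(W,b'X)=0$, and suppose that its positive and negative parts $b_\pm$ satisfy $\Var(b_\pm'X)\le1$. With $\Phi$ the standard normal distribution function, define
$$
g_\pm(x)=\Phi\Big(b_\pm'x\big/\sqrt{2-\Var(b_\pm'X)}\Big).
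$$
Both functions belong to $\M$. The variable $Q=\Ep[b_\pm'X|W]$ does not depend on the sign, and $Tg_\pm=\Phi(Q/\sqrt{2-\Var(Q)})$. Integration by parts shows that the projection of $g_\pm(X)$ on the linear functions of $X$ is $b_\pm'X/\sqrt{4\pi}$. Hence $\|g_+-g_-\|_2^2\ge\Var(b'X)/(4\pi)$.

In case (i), take any $b$ with $|b|=1$ and $\Cov(W,b'X)=0$. In case (ii), there is $j$ with $\min_\pi\max_l|\Cov(X_j-\pi'W,X_l)|>\eta$. By linear programming duality, some $b$ has $\|b\|_1\le1$, $\Cov(W,b'X)=0$, and $\Cov(X_j,b'X)>\eta$. Then $\Var(b'X)>\eta^2$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part (i).} Fix a nonzero real Schwartz function $h(x)=\int e^{\mathrm itx}\varphi(t)\,dt$, where $\varphi$ vanishes on $(-1,1)$. Scale it so that $\int|\varphi|\le1$ and its derivative $Dh$ satisfies $\int|Dh|\le1$. Let $\omega=\sqrt{2\log(2n)}/\sigma\ge1$, and put
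$$
g_\pm(x)=\int_{-\infty}^{\omega x_1}(Dh(t))_\pm\,dt .
$$
Then $g_\pm\in\M$ and $g_+(x)-g_-(x)=h(\omega x_1)$. Consequently $\|g_+-g_-\|_2^2\ge c/\omega$, while $|T(g_+-g_-)|\le e^{-\sigma^2\omega^2/2}=1/(2n)$. Lemma \ref{lem:two} gives the claim.

\emph{Part (ii).} By part (i), we may assume that $q=\lfloor d/2\rfloor$ is large enough for Lemma \ref{lem:talagrand}. Let $\omega=2\sqrt{\log(4nd)}\ge2$. For $i\in[q]$, define
$$
S_i=\frac{X_{2i-1}+X_{2i}}{\sqrt2},\qquad Q_i=\frac{X_{2i-1}-X_{2i}}{\sqrt2},\qquad B_i^\pm=1\{S_i>\pm\omega^{-1}\sin(\omega Q_i)\}.
$$
Each $B_i^\pm$ is an increasing function of $X$, because the partial derivatives of $S_i\mp\omega^{-1}\sin(\omega Q_i)$ are non-negative. By symmetry, $B^+$ and $B^-$ are uniform on $\{0,1\}^q$. Moreover, $B^-$ is obtained from $B^+$ by flipping each coordinate independently with probability
$$
p=\Pr\big(|S_1|<\omega^{-1}|\sin(\omega Q_1)|\big)\in[c/\omega,1/2].
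$$
Let $g_\pm(X)=\Psi(B^\pm)$, with $\Psi$ from Lemma \ref{lem:talagrand}. Then $g_\pm\in\M$ and, since $\log(4nd)\le\log n+2d$,
$$
\|g_+-g_-\|_2^2\ge c\min\{1,\sqrt q/\omega\}\ge c'\min\{1,(d/\log n)^{1/2}\}.
$$

Given $W$, all the $S_i$ and $Q_i$ are independent normal variables with variance $1/2$. For fixed $S_i$, the difference $B_i^+-B_i^-$ is a function of $Q_i$ that is bounded by one and changes sign under a shift by $\pi/\omega$. Its Fourier series therefore contains only nonzero multiples of the frequency $\omega$, and
$$
\big|\Ep[B_i^+-B_i^-|W]\big|\le2\sum_{k\ge1}e^{-k^2\omega^2/4}\le4e^{-\omega^2/4}=\frac1{nd}.
$$
Given $W$, each of $B^+$ and $B^-$ has independent coordinates. Their conditional laws are thus within $q/(nd)\le1/(2n)$ in total variation, so $|T(g_+-g_-)|\le1/(2n)$. Apply Lemma \ref{lem:two}.

\emph{Part (iii).} Let $N=\lfloor\log d/\log5\rfloor$ and $K=\lceil2+28\log n/\log\log d\rceil$. For $n\ge n_0$, we have $K\le\log n\le\sqrt{\log d}$ and $N/K\ge(\log d)^{1/4}$. Hence
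\begin{equation}\label{eq:NK}
(K/N)^K\le n^{-7}\le1/(8n^4).
\end{equation}
Choose unit vectors $u_1,\dots,u_d\in\R^N$ that include a $1/2$-net of the sphere, which is possible because $5^N\le d$. Then $\max_ju_j'z\ge|z|/2$ for all $z$. Let $(W_0,Z)$ be standard normal in $\R^{1+N}$, and set
$$
X_j=(W_0+u_j'Z)/\sqrt2,\qquad W=(W_0,X).
$$
This design has the stated constants. A change in $(W_0,Z)$ that lowers no coordinate of $X$ raises $W_0$ by at least half the length of the change in $Z$. So, for any $1/2$-Lipschitz function $\phi$, we have $1\{W_0\ge\phi(Z)\}=g(X)$ for some $g\in\M$. One may take the indicator of the upward closure of the image of $\{w\ge\phi(z)\}$, which is $\sigma$-compact. We set $Y=1\{W_0\ge\phi(Z)\}$ and draw $\phi$ at random.

Let $\Xi\in(\R^N)^{\otimes K}$ have independent standard normal entries, and let $F(\theta)=\langle\Xi,\theta^{\otimes K}\rangle$ on the unit sphere. Then $\Cov(F(\theta_1),F(\theta_2))=(\theta_1'\theta_2)^K$. Let $\bar F$ be $F$ truncated to $[-1,1]$. For $\lambda\in(0,1)$, define $\phi(0)=0$ and
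$$
\phi(z)=\lambda\min\{1,2|z|/\sqrt N\}\,\bar F(z/|z|).
$$

We first bound the error of predicting the outcome $Y^*$ at a new draw $(W_0^*,Z^*)$. The event $\mathcal E=\{|W_0^*|\le\lambda/2,\ |Z^*|\ge\sqrt N/2\}$ has probability at least $c\lambda$. Let $\theta_0,\theta_1,\dots,\theta_n$ be the directions of $Z^*,Z_1,\dots,Z_n$. They are independent of $\mathcal E$, and on $\mathcal E$ we have $Y^*=1\{F(\theta_0)\le W_0^*/\lambda\}$. For $i\ne j$,
$$
\Ep[(\theta_i'\theta_j)^{2K}]\le(2K-1)!!/N^K\le(K/N)^K .
$$
By \eqref{eq:NK}, Markov's inequality, and a union bound, with probability at least $1/2$ we have $|\theta_i'\theta_j|^K\le1/(2n)$ for all $i\ne j$. In that case the covariance matrix of $(F(\theta_i))_{i=0}^n$ has smallest eigenvalue at least $1/2$. Given all design points and $F(\theta_1),\dots,F(\theta_n)$, which together determine the data, $F(\theta_0)$ is then normal with variance in $[1/2,1]$. Its conditional mean lies in $[-1,1]$ with probability at least $1/2$, and then the conditional variance of $Y^*$ is bounded away from zero. So there is a universal $c_0>0$, not depending on $\lambda$, such that every estimator $\tilde g$ satisfies
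\begin{equation}\label{eq:bayes}
\Ep[(\tilde g(X^*)-Y^*)^2\,|\,\mathcal E]\ge c_0 .
\end{equation}

It remains to choose $\lambda$. The derivatives of $F$ at $\theta$ in a direction $v$, indexed by orthonormal pairs $(\theta,v)$, form a Gaussian process with variance $K$. Its canonical distance is at most $K^2(|\theta-\bar\theta|+|v-\bar v|)$. Dudley's inequality \citep[Section 8.1]{Vershynin} bounds its expected supremum by
$$
C\int_0^{2\sqrt K}\sqrt{N\log(CK^2/t)}\,dt\le C\sqrt{NK\log K}.
$$
If $L_F$ denotes this supremum, the Lipschitz constant of $\phi$ is at most $2\lambda(1+L_F)/\sqrt N$. Take $\lambda=c_1/\sqrt{K\log K}$ with $c_1$ small. Then the event $\mathcal L$ that $\phi$ is $1/2$-Lipschitz has probability at least $1-c_0/2$, and it is independent of $\mathcal E$. We may assume that $\tilde g$ takes values in $[0,1]$. By \eqref{eq:bayes},
$$
\Ep\big[1_{\mathcal L}\,\|\tilde g-g\|_2^2\big]\ge\Pr(\mathcal E)\,c_0/2\ge c/\sqrt{K\log K}.
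$$
The left side is at most the worst-case risk of $\tilde g$, and $K\le Cr$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The upper bound and sufficiency follow from Corollary \ref{cor:rate}(ii), because $\log\ell\le C\log\log d$. If $\log d<(\log n)^2$, the lower bound follows from Theorem \ref{thm:lower}(i) applied to Example \ref{ex:own}. Otherwise it follows from Theorem \ref{thm:lower}(iii), because $\log r\le C\log\log n$. Finally, suppose that $\log\log d_n/\log n$ is bounded away from zero along a subsequence. Then Theorem \ref{thm:lower}(iii) eventually applies along it with bounded $r$, so the risk does not tend to zero.
\end{proof}

\section{Technical tools}

\begin{lemma}\label{lem:hermite}
Let $f$ be bounded and measurable, let $Z$ and $\bar Z$ be independent standard normal vectors in $\mathcal H$, and let $f^y$ be defined as in Appendix A.
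\begin{enumerate}
\item[(i)] In mean square, $f(Z)=\sum_{k\ge0}\langle J_kf,H_k(Z)\rangle/\sqrt{k!}$. The entries of $H_k(Z)$ are orthogonal to those of $H_l(Z)$ for $k\ne l$. For every tensor $u$, $\Ep[\langle u,H_k(Z)\rangle^2]\le k!|u|^2$, with equality if $u$ is symmetric. Also,
$$
\Ep[f(Z)f(Z\cos\theta+\bar Z\sin\theta)]=\sum_{k\ge0}|J_kf|^2\cos^k\theta .
$$
\item[(ii)] The variable $\langle u_1\otimes\dots\otimes u_k,H_k(Z)\rangle$ is the sum, over the partial matchings of $[k]$, of the product of $-u_i'u_j$ over the pairs $\{i,j\}$ and of $u_i'Z$ over the unmatched $i$.
\item[(iii)] If $P$ is a polynomial of degree at most $k$ and $p\ge2$, then $(\Ep|P(Z)|^p)^{2/p}\le(p-1)^k\,\Ep[P(Z)^2]$.
\item[(iv)] If $k=i+j$, then
$$
\Ep[J_if^Z\otimes H_j(Z)]/\sqrt{j!}=\Big\{\binom ki\lambda^i(1-\lambda)^j\Big\}^{1/2}J_kf .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i)--(iii) are the Hermite expansion with Mehler's formula, Wick's formula, and hypercontractivity; see \citet[Chapters 2--5]{Janson}. For (iv), let $\bar f(t)=\Ep[f(Z+t)]=\Ep[f(Z)e^{t'Z-|t|^2/2}]$, so that $\nabla^k\bar f(0)=\sqrt{k!}\,J_kf$. The same change of measure gives
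$$
\Ep\big[f(\sqrt\lambda\,\bar Z+\sqrt{1-\lambda}\,Z)\,e^{u'\bar Z-|u|^2/2}\,e^{v'Z-|v|^2/2}\big]=\bar f(\sqrt\lambda\,u+\sqrt{1-\lambda}\,v).
$$
Differentiate $i$ times in $u$ and $j$ times in $v$ at zero, and divide by $\sqrt{i!\,j!}$.
\end{proof}

\begin{lemma}\label{lem:operator}
Let $P$ and $Q$ be bounded positive semidefinite operators on a Hilbert space, and let $\theta\in(0,1]$.
\begin{enumerate}
\item[(i)] If $P\preceq Q$, then $P^\theta\preceq Q^\theta$.
\item[(ii)] If $R$ maps another Hilbert space into this one and has norm at most one, then $R^*P^\theta R\preceq(R^*PR)^\theta$.
\item[(iii)] If $P$ and $Q$ are commuting matrices, $\theta<1$, $vv'\preceq P$, and $vv'\preceq Q$, then $vv'\preceq P^\theta Q^{1-\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the L\"owner--Heinz inequality. Part (ii) is the inequality of \citet{Hansen}, applied on the direct sum of the two spaces. For (iii), work in a common eigenbasis. The relation $vv'\preceq P$ is equivalent to $\sum_rv_r^2/P_{rr}\le1$, with the convention $0/0=0$. H\"older's inequality gives $\sum_rv_r^2/(P_{rr}^\theta Q_{rr}^{1-\theta})\le1$.
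\end{proof}

The next lemma is due to \citet{Talagrand} and \citet{MO}. We include a short proof of the form that we use.

\begin{lemma}\label{lem:talagrand}
For all sufficiently large $q$, there is an increasing $\Psi:\{0,1\}^q\to\{0,1\}$ with the following property. If $B$ is uniform and $\bar B$ is obtained by flipping each coordinate of $B$ independently with probability $p\le1/2$, then $\Pr(\Psi(B)\ne\Psi(\bar B))\ge c\min\{1,p\sqrt q\}$.
\end{lemma}

\begin{proof}
By the Fourier expansion on the cube, the probability is a non-negative combination of the functions $1-(1-2p)^k$. It is therefore increasing and concave in $p$ and vanishes at zero, so it suffices to treat $p=q^{-1/2}$.

Let $w=\lfloor\sqrt q\rfloor$ and $N=2^w$. Draw $N$ independent lists, each of $w$ independent uniform elements of $[q]$. Let $\Psi(x)=1$ if $x$ equals one throughout some list. With probability at least $1/2$, both $B$ and $\bar B$ have between $q/2-\sqrt q$ and $q/2+\sqrt q$ ones, and at least $\sqrt q/4$ coordinates have $B_i=1$ and $\bar B_i=0$. Fix such a pair. A given list is satisfied by $\bar B$ with probability $p_1\le e^2/N$. It is satisfied by $B$ but not by $\bar B$ with probability
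$$
p_2\ge\big(1/2-q^{-1/2}\big)^w\Big\{1-\big(1-q^{-1/2}/4\big)^w\Big\}\ge c/N .
$$
Hence $\Psi(B)=1$ and $\Psi(\bar B)=0$ with probability at least $(1-p_1)^N(1-e^{-Np_2})\ge c$. Averaging shows that some realization of the lists has the required property.
\end{proof}

\begin{lemma}\label{lem:two}
Let $g_\pm$ take values in $[0,1]$ and satisfy $|T(g_+-g_-)|\le1/(2n)$ almost surely. There are two distributions satisfying \eqref{eq:model}, with $g=g_\pm$, $Y\in\{0,1\}$, and the given law of $(X,W)$, such that every estimator has mean squared error at least $\|g_+-g_-\|_2^2/8$ under one of them.
\end{lemma}

\begin{proof}
Let $\Pr(Y=1|X,W)=(Tg_\pm)(W)$. Then \eqref{eq:model} holds, and the two laws of the sample are within $1/2$ in total variation. For any $\tilde g$, we have $\|\tilde g-g_+\|_2^2+\|\tilde g-g_-\|_2^2\ge\|g_+-g_-\|_2^2/2$. Integrating against the minimum of the two laws shows that the two risks sum to at least $\|g_+-g_-\|_2^2/4$.
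\end{proof}

\end{document}
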